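# Worst-Case Prompts for Foundation Transformers: Limits of Sub-LayerNorm Stability at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

MAGNETO adds a LayerNorm inside each sublayer (Sub-LN) and chooses its initialization gains to control the model update on a typical input. We study how far this control extends to all inputs. Our setting is a bias-free Gaussian initialization with width $d$, a fixed number $H\ge2$ of heads, no positional embeddings, and vocabulary size $Cd\le V\le e^{cd}$. Let $w$ be the value gain and $\varepsilon\le\min(1,w^2)$ the LayerNorm constant.

Some prompts make the value vectors cancel just before the added LayerNorm. On the worst prompt, the squared sensitivity of the first normalized attention output to the value weights is $\Theta(d/w^2+\log(V/d)/\varepsilon)$. For context lengths $Cd\log d\le n\le V$, it grows as $(d/w^2)\exp(\Theta(n\log(2V/n)/d))$ until it reaches order $1/\varepsilon$. These lower bounds pass to the model update of an $L$-sublayer MAGNETO with a loss of $O(L)$, for $3\le L\le2^{d/2}$. In contrast, Pre-LN with fixed depth and gains has an update bound that holds on all prompts and is independent of length and of $\varepsilon$.

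| Model | Largest update over all prompts |
|---|---|
| Pre-LN, one attention sublayer, fixed gains | $O(d)$ |
| **Sub-LN**, one attention sublayer, fixed gains | $\Theta(d+\log(V/d)/\varepsilon)$ |
| Pre-LN, fixed depth $L$ and gains | $O(d^{\lceil L/2\rceil})$ |
| **MAGNETO**, $3\le L\le 2^{d/2}$ | $\Omega(\log(V/d)/(L\varepsilon))$ |

*Table 1: Model update per unit learning rate, in the setting of Section 3.1.*

## 1 Introduction

Wang et al. (2022b) ask for a single Transformer that works across tasks and comes with a stability guarantee. Their candidate, MAGNETO, normalizes the attention output before projecting it. Following DeepNet (Wang et al., 2022a), they estimate the change in a logit after one SGD step and tune the initialization to make it of order $\eta d$. The estimate replaces attention by the product of its value and output projections, so it involves neither the prompt, nor the context length, nor the vocabulary.

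For Sub-LN, this replacement hides something. Attention averages value vectors, and the added LayerNorm divides by the size of that average. No residual connection keeps the average away from zero. Moreover, once the vocabulary is a large multiple of the width, random value vectors surround the origin, as in the theorem of Wendel (1962). We determine how closely a prompt can approach this singularity, and what that does to the update.

The closest earlier work concerns blow-up in LayerNorm. Chiang and Cholak (2022) exploit it with hand-built weights. Hahn and Rofin (2024) show that sensitive functions require large weights or large normalization factors, and that parameters with high average sensitivity are isolated. Köver et al. (2026) show that almost every Transformer has insensitive inputs, even when $\varepsilon=0$. Emadi (2026) gives length-independent Lipschitz bounds for Pre-LN and Post-LN, paying $\varepsilon^{-1/2}$ for each LayerNorm.

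We show that on the worst prompt, blow-up occurs for *most* Sub-LN initializations, and we find its order. For randomly initialized Pre-LN of fixed depth, we remove the dependence on $\varepsilon$ altogether. Thus, for small $\varepsilon$, the added LayerNorm destroys a uniform guarantee that Pre-LN has.

Our prompts depend on the initial weights. The results therefore limit how the fixed-input estimate of Wang et al. can be strengthened. They do not contradict that estimate or its experiments.

## 2 TL;DR for Practitioners

In Sub-LN, the constant $\varepsilon$ is a stability parameter. In our setting, the first normalized attention output keeps its nominal squared sensitivity $O(d/w^2)$ on all prompts if and only if
$$\varepsilon\gtrsim \frac{w^2\log(V/d)}{d}.$$
A larger value gain $w$ makes this requirement stricter.

For the 24-layer language model of Wang et al., $d=1024$, $V\approx5\cdot10^4$ and $w^2=\log48$. The right side is then about $10^{-2}$, while a common default is $\varepsilon=10^{-5}$. We do not track constants, so this comparison is only indicative.

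## 3 MAGNETO on Worst-Case Prompts

### 3.1 Architecture: Sub-LayerNorm with a Vocabulary

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and define
$$\mathrm{LN}(x)=\frac{Px}{\sqrt{\|Px\|^2/\dim x+\varepsilon}}.$$
The $V$ tokens have independent $\mathcal N(0,I_d)$ embeddings. A prompt $X$ is a finite sequence of tokens. Positional embeddings appear only in Theorem 3.6(b).

There are $L$ sublayers, alternating between attention and feed-forward and starting with attention. At each position,
$$x^l=x^{l-1}+W^{l,2}u^l,\qquad u^l=\begin{cases}\mathrm{LN}(\mathrm{Attention}(\mathrm{LN}(x^{l-1})))&l\text{ odd},\\ \mathrm{LN}(\phi(W^{l,1}\mathrm{LN}(x^{l-1})))&l\text{ even}.\end{cases}$$
Pre-LN omits the outer LN in $u^l$.

Attention is causal or bidirectional softmax attention with $H\ge2$ heads, logit scale $(d/H)^{-1/2}$ and value projection $W^{l,1}$. The activation $\phi$ is ReLU or GELU, and the feed-forward width lies between $d$ and $4d$. The output is the logit $F=\langle w_{\rm out},\mathrm{LN}(x^L)\rangle$ of a fixed label at the last position.

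All weights are independent centered Gaussians, and there are no biases. Entries of $W^{l,1}$ and $W^{l,2}$ have variances $w_l^2/\text{fan-in}$ and $v_l^2/\text{fan-in}$, for positive gains $w_l,v_l$. Query, key and readout entries have variance $1/d$. MAGNETO takes $v_l=w_l=\sqrt{\log L}$.

Let $\theta=(W^{l,1},W^{l,2})_l$, and define the **model update**
$$U(X)=\|\nabla_\theta F(X)\|^2 .$$
An SGD step on a loss with unit slope in $F$ changes $F$ by $\eta U(X)+o(\eta)$ in magnitude. Training more parameters only increases $U$. Almost surely, the gradient exists for all prompts.

In the first sublayer, write $w=w_1$ and $W^{1,1}=wW$, and let $W_h$ be the rows of $W$ belonging to head $h$. Let $\bar e_h$ be the average of the normalized embeddings under the attention weights of head $h$ at the last position. The attention output there is $wo$, where $o=(W_h\bar e_h)_{h\le H}$. Define the **amplification**
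$$A(X)=\Big\|\frac{\partial u^1}{\partial W^{1,1}}\Big\|_{\rm op}^2=\frac{\max_h\|\bar e_h\|^2}{w^2\|Po\|^2/d+\varepsilon}.\tag{1}$$
To see the equality, note that the Jacobian of LN at $wo$ is $P-u^1(u^1)^{\top}/d$ divided by the square root of the denominator. The resulting upper bound is attained in the direction $f\bar e_h^\top$, where $h$ is the maximizing head and $f$ is supported on its coordinates and orthogonal to $\mathbf 1$ and $o$.

**Conventions.** Fix $H$ and $\delta\in(0,1)$. The constants $c,C>0$ depend only on $H$, $\delta$ and any quantities called fixed. They may change from one occurrence to the next. Throughout, we assume
$$d\ge C,\qquad Cd\le V\le e^{cd},\qquad 0<\varepsilon\le\min(1,w^2).$$
Each conclusion holds with probability at least $1-\delta$ over the initialization. We write
$$\Lambda=\log(V/d),\qquad B_n=\binom{n+V}{n}.$$

### 3.2 Initialization: Model Updates over All Prompts

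We examine the uniform version of the target set by Wang et al.

> **GOAL:** $U(X)=O(d)$ simultaneously for all prompts $X$.

**Worst-Case Model Update for Pre-LN.** Every LayerNorm in Pre-LN reads the residual stream, and no prompt can make that stream small.

**Theorem 3.1.** *For Pre-LN with fixed depth $L$ and fixed gains,*
$$\sup_XU(X)\le Cd^{\lceil L/2\rceil}.$$

The supremum includes all lengths, and $C$ does not depend on $\varepsilon$. In particular, a one-layer Pre-LN Transformer ($L=2$) meets the goal.

**Worst-Case Model Update for MAGNETO.** Our main result determines the amplification.

**Theorem 3.2.** *For Sub-LN with any value gain $w$, the following hold.*

*(a) Over prompts of all lengths,*
$$c\Big(\frac d{w^2}+\frac\Lambda\varepsilon\Big)\le\sup_XA(X)\le C\Big(\frac d{w^2}+\frac\Lambda\varepsilon\Big).$$

*(b) For each $n\ge Cd\log d$,*
$$c\min\Big\{\frac d{w^2}B_n^{c/d},\ \frac1\varepsilon\Big\}\le\max_{|X|\le n}A(X)\le \frac{Cd}{w^2}B_n^{C/d}.$$
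*The upper bound holds for each $n\ge1$.*

The term $\Lambda/\varepsilon$ does not contain the gain. For $n\le V$ we have $\log B_n=\Theta(n\log(2V/n))$. So contexts of length $d/\log V$ have only nominal amplification, while exponential growth has set in by length $Cd\log d$.

The later sublayers can dilute this amplification, but they cannot cancel it.

**Theorem 3.3.** *Consider Sub-LN with any depth and gains such that $S=1+\sum_lv_l^2\le2^d$. Let $X$ be a prompt chosen as a function of the embeddings and the first query, key and value projections. Then*
$$U(X)\ge c\,\frac{v_1^2}{S}\,A(X).$$

For a single sublayer, this identifies the update up to constants.

**Theorem 3.4.** *For Sub-LN with $L=1$ and fixed gains,*
$$c(d+\Lambda/\varepsilon)\le\sup_XU(X)\le C(d+\Lambda/\varepsilon).$$

**Consequences for Initialization.** By Theorems 3.2(a) and 3.3, gains with $S\le 2^d$ can meet the goal only if $v_1^2/S=O(d\varepsilon/\Lambda)$. For MAGNETO's gains and $L\ge3$, we have $v_1^2/S\ge1/(L+1)$. This gives the following.

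**Corollary 3.5.** *For MAGNETO with $3\le L\le2^{d/2}$, and each $n\ge Cd\log d$,*
$$\sup_XU(X)\ge\frac{c\Lambda}{L\varepsilon},\qquad \max_{|X|\le n}U(X)\ge\frac cL\min\Big\{\frac{d\,B_n^{c/d}}{\log L},\ \frac1\varepsilon\Big\}.$$

The cancellation survives moving the attention weights by a constant operator norm. It also survives adding positional embeddings.

**Theorem 3.6.** *For Sub-LN, the following hold.*

*(a) Keep the embeddings at their initial values. Then $\sup_XA(X)\ge1/\varepsilon$ simultaneously for all first-sublayer query, key and value projections within operator distance $c$, $c$ and $cw$, respectively, of their initial values.*

*(b) Add independent $\mathcal N(0,I_d)$ positional embeddings. For each $n\ge\max(d,w^2/\varepsilon)$, some prompt of length $n$ has $A(X)\ge c\Lambda/\varepsilon$, and Theorem 3.3 applies to it.*

## 4 Conclusion

At initialization, worst-case Sub-LN amplification is governed by context length, vocabulary size and the LayerNorm constant. We determined it up to constant factors over all prompts, and up to constants in the exponent at lengths above $Cd\log d$, before saturation. We do not claim that the depth dependence in Theorem 3.1 or Corollary 3.5 is sharp. The proof of Theorem 3.2(b) is an existence argument. Whether such prompts can be found efficiently, or arise during ordinary training, remains open.

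## Appendix

We use standard subgaussian and net estimates, and the following facts (see Vershynin, 2018).

- **Gaussian matrices.** The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
- **Maurey's lemma.** If a set lies in the ball of radius $R$, every point of its convex hull is within $R/\sqrt s$ of an average of $s$ of its points.
- **VC bound.** For $m$ independent samples from a law on $\mathbb R^d$, the expected largest difference between the empirical and true measures of a half-space is at most $C\sqrt{d/m}$.

We also use the Chernoff bound $\Pr(\chi_k^2\le\rho k)\le(e\rho)^{k/2}$. Each proof intersects boundedly many events, so we rescale $\delta$ without comment.

## A Model Update for Pre-LN

*Proof of Theorem 3.1.* Each weight matrix has norm at most $C$, except with probability $e^{-cd}$. Call a set *thin* if, for every $\tau>0$, it contains a $\tau\sqrt d$-net of size at most $V^{C(\tau)}$, where $C(\tau)$ is independent of $d,V,\varepsilon$.

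Let $\mathcal S_l$ be the set of vectors $Px^l$ over all prompts and positions. We show by induction that $\mathcal S_l$ is thin and that its elements have norm at least $(\frac34-\frac l{4L})\sqrt d$. For $l=0$, this is Gaussian concentration and a union bound over tokens.

LN is 2-Lipschitz on the centered vectors of norm at least $\sqrt d/2$. In a feed-forward sublayer, the features $u^l$ thus form a Lipschitz image of a thin set. In an attention sublayer, each head's output lies in the convex hull of a thin set of radius $C\sqrt d$, and this hull is thin by Maurey's lemma. In both cases the features lie in a thin set of radius $C\sqrt d$ that is independent of $W^{l,2}$. It follows that $\mathcal S_l$ is thin.

Take $\tau\sqrt d$-nets of $\mathcal S_{l-1}$ and of this feature set. For net points $x'$ and $u'$, the variable $\langle x'/\|x'\|,W^{l,2}u'\rangle$ is centered Gaussian with variance at most $C$. If $\log V\le c(\tau)d$, all these variables are at most $\tau\sqrt d$ in magnitude, except with probability $e^{-cd}$. The infimum of the norms therefore drops by at most $C\tau\sqrt d$. Choosing $\tau$ small completes the induction.

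Now differentiate along any unit direction in $\theta$. Let $D_l$ be the largest norm of the derivative of $x^l$ over positions, so $D_0=0$. Every LN Jacobian has norm at most 2. A feed-forward sublayer therefore gives $D_l\le C(D_{l-1}+\sqrt d)$.

In an attention sublayer, every logit has derivative at most $CD_{l-1}$ in magnitude. Each row of attention weights then has derivative of $\ell_1$-norm at most $CD_{l-1}$. Since values have norm at most $C\sqrt d$, we get $D_l\le C\sqrt d(D_{l-1}+1)$. Hence $U\le C\sup D_L^2\le Cd^{\lceil L/2\rceil}$, where the supremum is over directions. ∎

## B Amplification for Sub-LN

### B.1 Upper bounds in Theorem 3.2

Let $P_h$ center the coordinates within head $h$, and put $k=d/H-1$. Then $\|Po\|\ge\|P_hW_h\bar e_h\|$. For $x$ independent of $W$,
$$\|P_hW_hx\|^2\sim\|x\|^2\chi_k^2/d.\tag{2}$$

For (b), the vectors $\bar e_h$ are independent of $W$. They depend on the prompt only through its last token and the multiset of its other tokens, which gives at most $VB_n\le B_n^2$ possibilities. Apply the Chernoff bound with $\rho=e^{-3}B_n^{-4/k}$. Except with probability $He^{-k}$, all prompts of length at most $n$ satisfy
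$$\|Po\|^2\ge cB_n^{-4/k}\max_h\|\bar e_h\|^2.$$
The bound follows from (1).

For (a), put $s=\lfloor c'd/\Lambda\rfloor$. For small $c'$, the number of averages of $s$ normalized embeddings is at most $(2eV/s)^s\le e^{k/2}$. The assumption $V\le e^{cd}$ ensures $s\ge1$. By (2) and a union bound, all these averages $x'$ satisfy $\|P_hW_hx'\|\ge c\|x'\|$.

By Maurey's lemma, every $\bar e_h$ is within $\sqrt{d/s}\le C\sqrt\Lambda$ of such an average. Since $\|W\|\le3$,
$$\|\bar e_h\|^2\le C(\|Po\|^2+\Lambda)$$
for every prompt and head. Again (1) gives the bound. ∎

### B.2 Balancing random vectors

The next lemma belongs to the study of random subset sums (Lueker, 1998; Becchetti et al., 2022). Its proof combines the Fourier approach to discrepancy (Hoberg and Rothvoss, 2018; Borst et al., 2022) with discrete Gaussian smoothing (Banaszczyk, 1993; Micciancio and Regev, 2007). We need a version for uncentered vectors with dependent coordinates, at lengths nearly linear in $d$.

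**Lemma B.1.** *Suppose a random vector $Y\in\mathbb R^d$ satisfies, for fixed $C_0,\beta>0$:*

*(i) $\|\langle\theta,Y\rangle\|_{\psi_2}\le C_0$ for all unit $\theta$;*

*(ii) $\Pr(\langle\theta,Y\rangle\ge1)\ge2\beta$ for all unit $\theta$;*

*(iii) $|\mathbb Ee^{2\pi i\langle\theta,Y\rangle}|\le C_0\|\theta\|^{-1/2}$ for all $\theta\ne0$.*

*Let $Y_1,\dots,Y_J$ be independent copies, and let $Y_0$ be deterministic with $\|Y_0\|\le d$. Suppose $J\ge Cd$ and $n\ge Cd\log d$. With probability at least $1-\delta$, there are integers $n_j\ge0$ such that*
$$cn\le\sum_jn_j<n,\qquad\Big\|Y_0+\sum_jn_jY_j\Big\|\le Cn\binom{n+J}n^{-c/d}.$$

*Proof.* **Step 1: a positive spanning set.** Let $G$ have columns $Y_1,\dots,Y_m$, where $m=C_1d\le J/2$. By (i) and a net argument, $\|G\|\le C\sqrt m$. By (ii) and the VC bound, for large $C_1$,
$$\#\{j\le m:\langle\theta,Y_j\rangle\ge1\}\ge\beta m\quad\text{for all unit }\theta.\tag{3}$$
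Fix such a $G$. We draw three consequences.

First, $G^+=G^\top(GG^\top)^{-1}$ has norm at most $(\beta m)^{-1/2}$. Write $\Pi=G^+G$ for the projection onto the row space of $G$.

Second, $G[0,1]^m$ contains the ball of radius $\beta m$, because its support function is $\sum_j\langle\theta,Y_j\rangle_+$. Applying this to $y-3KG\mathbf 1$, we obtain $C_2\ge3$ such that, for all $K>0$,
$$\|y\|\le2Km\quad\Longrightarrow\quad y=G\nu\ \text{ for some }\nu\in[3K,C_2K]^m.\tag{4}$$
Set $K=n/(4C_2m)$.

Third, suppose $z\in\mathbb R^m$ has at most $\beta m/2$ nonzero entries. For every $\theta$, (3) gives $\|z-G^\top\theta\|\ge\sqrt{\beta m/2}\,\|\theta\|$. Also $\|z-G^\top\theta\|\ge\|z\|-C\sqrt m\|\theta\|$. Together these give, for a constant $0<\kappa\le1/2$,
$$\|(I-\Pi)z\|\ge\kappa\|z\|.\tag{5}$$

**Step 2: random choices.** Let $q$ be a large constant integer, specified in Step 3. Choose $c_1\le1/16$ small in terms of $q$, and put
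$$k=\lfloor c_1\min(n,J)\rfloor,\quad M_1=\lfloor J/(4k)\rfloor,\quad M_2=\lfloor\sqrt{n/k}\rfloor,\quad M=M_1M_2.$$
The constants in the hypotheses are chosen last, so $k/m$ and $n/(m\log m)$ exceed any constants we need. With $a=\min(n,J)$ and $b=\max(n,J)$, we have $M\ge9\sqrt{b/a}$ and $\binom{n+J}n\le(2eb/a)^a$. Therefore
$$r:=M^{-k/(8m)}\le\binom{n+J}n^{-c/d}.\tag{6}$$

Form $2k$ disjoint groups of $M_1$ vectors outside $G$. Independently in each group, choose a uniform vector and a uniform multiplicity in $\{q,2q,\dots,M_2q\}$. Let $Z_1$ and $Z_2$ be the resulting sums over the first and last $k$ groups. Let $\bar Z$ be their common mean, taken over both vectors and choices.

The total multiplicity is at most $2q\sqrt{c_1}\,n$. For small $c_1$, this is at most $n/4$, and (i) gives $\|2\bar Z\|\le Km$.

By (i), each coordinate of $G^+(Z_i-\bar Z)$ is subgaussian with norm at most $CqM_2\sqrt{k/m}\le C\sqrt{n/m}$. So the event
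$$\|G^+(Z_i-\bar Z)\|_\infty>K/2\tag{7}$$
has probability at most $2me^{-cn/m}\le1/m$. By Markov's inequality, except with probability $48/m$ over the vectors, (7) has probability at most $1/24$ over the choices, for both $i$.

**Step 3: a Fourier estimate.** Put $\sigma^2=C_3\log m$, and define the dual quadratic forms
$$Q(\xi)=\frac{\|\Pi\xi\|^2}{r^2}+\frac{\|(I-\Pi)\xi\|^2}{\sigma^2},\qquad Q^*(z)=r^2\|\Pi z\|^2+\sigma^2\|(I-\Pi)z\|^2.$$
Let $\theta_z=(G^+)^\top z$. Let $\Phi_i(\theta)$ be the average of $e^{2\pi \sqrt{-1}\langle\theta,Z_i\rangle}$ over the choices only. We claim that, except with probability $C2^{-m}$,
$$\sum_{z\in\mathbb Z^m\setminus\{0\}}e^{-\pi Q^*(z)}|\Phi_i(\theta_z)|\le\frac12\qquad(i=1,2).\tag{8}$$

For large $C_3$, the nonzero $z$ satisfying (5) contribute at most
$$\Big(\sum_{j\in\mathbb Z}e^{-\pi\kappa^2\sigma^2j^2}\Big)^m-1\le\frac14.$$
Every other nonzero integer vector has $\|z\|\ge\sqrt{\beta m/2}$ and $\|\Pi z\|\ge\|z\|/2$. Since $\Pi z=G^\top\theta_z$, it follows that $\|\theta_z\|\ge c\rho_z$, where $\rho_z=2+\|z\|/\sqrt m$.

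Consider the factor of $\Phi_i(\theta_z)$ contributed by one group, and expand its squared modulus over pairs of choices. Equal choices have total weight $1/M$. For unequal choices, some vector occurs in the difference with a coefficient of magnitude at least $q$. By (iii), the expected squared modulus is at most
$$\frac1M+C_0(cq\rho_z)^{-1/2}\le\min(M,\rho_z)^{-1/2},$$
once $q$ is large enough. The groups are independent, so $\mathbb E|\Phi_i(\theta_z)|\le M^{-k/4}+\rho_z^{-k/4}$.

Since $Q^*(z)\ge r^2\|z\|^2$, the first term contributes at most
$$M^{-k/4}(2/r)^m=2^mM^{-k/8}\le2^{-m}$$
to the expectation of the sum in (8). For $R\ge1$, at most $(CR)^m$ integer vectors have $\rho_z\le R$. So the second term contributes at most
$$\sum_{j\ge1}(C2^j)^m2^{-jk/4}\le2^{-m}.$$
Markov's inequality proves (8).

**Step 4: rounding.** Fix vectors satisfying the conclusions of Steps 2 and 3, and put $D=r^d\sigma^{m-d}$. Poisson summation and (8) give, for every $y\in\mathbb R^m$ and $i=1,2$,
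$$\frac D2\le\mathbb E_{Z_i}\sum_{z\in\mathbb Z^m}e^{-\pi Q(z+y+G^+Z_i)}\le\frac{3D}2.\tag{9}$$

By (4), choose $\nu\in[3K,C_2K]^m$ with $G\nu=-Y_0-2\bar Z$. Set
$$\xi=z-\nu+G^+(Z_1-\bar Z)+G^+(Z_2-\bar Z).$$
Give the choices and $z\in\mathbb Z^m$ the joint law $\Pr^*$ with weights proportional to $e^{-\pi Q(\xi)}$.

Applying (9) to one half of the choices shows that the other half has marginal density at most 3 relative to its original law. So the union of the two events (7) has $\Pr^*$-probability at most $1/4$.

Completing the square and using (9) also gives $\mathbb E^*e^{\langle y,\xi\rangle}\le3e^{Q^*(y)/(4\pi)}$ for all $y$. Hence
$$\Pr{}^*\big(|\langle y,\xi\rangle|>t\sqrt{Q^*(y)}\big)\le6e^{-\pi t^2}.$$
Apply this with $t=\sqrt{\log m}$ to the coordinate vectors and their images under $\Pi$. With probability at least $3/4$,
$$\|\xi\|_\infty\le\sigma\sqrt{\log m}\le K,\qquad\|\Pi\xi\|\le r\sqrt{m\log m}.$$

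Some outcome therefore satisfies both bounds and avoids (7) for both $i$. It has $\|z-\nu\|_\infty\le2K$, so $K\le z_j\le(C_2+2)K$. Use $z_j$ as the multiplicity of $Y_j$ for $j\le m$, together with the chosen multiplicities in the groups. The total lies between $Km=cn$ and $3n/4$. Finally,
$$\|Y_0+Gz+Z_1+Z_2\|=\|G\Pi\xi\|\le Crm\sqrt{\log m}\le Crn.$$
The lemma follows from (6). ∎

### B.3 Selecting tokens

We must make $o$ small while keeping $\bar e_h$ large. To do so, we select tokens aligned with a direction that $W$ almost annihilates. The resulting scale $\sqrt\Lambda$ parallels the width estimates of Garnaev and Gluskin (1984).

Fix the last token, with normalized embedding $e_0$. In head $h$, a token with normalized embedding $e$ receives the logit $\langle a_h,e\rangle$, where
$$a_h=(d/H)^{-1/2}P(W_h^K)^\top W_h^Qe_0.$$
Given $e_0$ and $W^Q$, the $a_h$ are independent isotropic Gaussians in $\mathbf 1^\perp$. By concentration, we may assume that their Gram matrix lies between $I/3$ and $2I$, and that $|\langle a_h,e_0\rangle|\le C$. Let $T$ be their span.

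Choose a unit vector $\omega\in\mathbf 1^\perp\cap T^\perp$ orthogonal to the first $d-H-2$ rows of $W$, with $\langle\omega,e_0\rangle\ge0$. It is independent of the other rows, so $\mathbb E\|W\omega\|^2=(H+2)/d$. We may thus assume $\|W\omega\|\le C/\sqrt d$ and $\|W\|\le3$.

Let $R=\mathbf 1^\perp\cap T^\perp\cap\omega^\perp$, with projection $P_R$. Since $H\ge2$, the restriction of $W_h$ to $\mathbf 1^\perp\cap T^\perp$ has all $d/H$ singular values at least $1/4$, except with probability $e^{-cd}$. Removing $\omega$ costs at most $C/d$ in their squares. Thus
$$\|P_RW_h^\top\theta_h\|\ge\|\theta_h\|/5\quad\text{for all }\theta_h\in\mathbb R^{d/H}.\tag{10}$$

Condition on all these objects. The remaining embeddings are still independent Gaussians. For $1\le t\le\sqrt d/8$, write $e=\mathrm{LN}(x)=e_T+s\omega+e_R$, and call the token *good* if
$$\|Px\|^2/d\in[1/2,2],\qquad\|e_T\|\le1,\qquad t\le s\le t+1.$$

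**Lemma B.2.** *A token is good with probability at least $ce^{-Ct^2}$. Conditionally on being good, the vector $Y=(e^{\langle a_h,e\rangle}W_he)_{h\le H}$ satisfies (i)–(iii) of Lemma B.1, with constants independent of $t$.*

*Proof.* The first condition has probability tending to one. Condition on a value of $\|Px\|$ satisfying it. Then $e$ is uniform on a sphere in $\mathbf 1^\perp$ with $d/3\le\|e\|^2\le d$. The density of $(e_T,s)$ is within constant factors of
$$\Big(1-\frac{\|e_T\|^2+s^2}{\|e\|^2}\Big)^{(d-H-4)/2}.$$
This proves the first claim. It also shows that, given $s$ and goodness, $e_T$ has bounded density on the unit ball. Hence $\lambda=(e^{\langle a_h,e_T\rangle})_h$ has bounded density and bounded support.

For unit $\theta=(\theta_h)_h$, put $b_h=P_RW_h^\top\theta_h$ and $b=\sum_h\lambda_hb_h$. Then
$$\langle\theta,Y\rangle=\sum_h\lambda_h\langle\theta_h,W_h(e_T+s\omega)\rangle+\langle b,e_R\rangle.\tag{11}$$
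The first term is at most $C$ in magnitude because $s\|W\omega\|\le C$. Also $\|b\|\le C$.

By (10), some $b_h$ has norm at least $c$. With the other coordinates of $\lambda$ fixed, the event $\|b\|\le\tau$ confines $\lambda_h$ to an interval of length $C\tau$. Therefore
$$\Pr(\|b\|\le\tau)\le C\tau.\tag{12}$$

Given $(e_T,s)$, the vector $e_R$ is uniform on a sphere in $R$ with squared radius in $[d/4,d]$. So the last term of (11) has the law of $\|b\|\zeta$, where $\zeta$ is one coordinate of that sphere. This coordinate is uniformly subgaussian, which gives (i).

For large $d$, the variable $\zeta$ exceeds any given constant with probability bounded below. Together with (12), this gives (ii).

Finally, $\zeta$ has a bounded unimodal density, so integration by parts gives $|\mathbb Ee^{iy\zeta}|\le C/|y|$. For $y>0$, splitting on the event in (12) yields
$$|\mathbb Ee^{2\pi iy\langle\theta,Y\rangle}|\le C\tau+C/(y\tau).$$
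Taking $\tau=y^{-1/2}$ gives (iii). ∎

### B.4 Lower bounds in Theorem 3.2

Let $J=\lfloor ce^{-Ct^2}V\rfloor$, and suppose $J\ge Cd$. With high probability there are at least $J$ good tokens, and the first $J$ are independent samples of the conditional law. The last token contributes $Y_0=(e^{\langle a_h,e_0\rangle}W_he_0)_h$, which has norm at most $C\sqrt d\le d$.

Apply Lemma B.1. Form the prompt that repeats good token $j$ exactly $n_j$ times and ends with the fixed last token. Its length is at most $n$. At the last position, every softmax denominator is at least $cn$, and the numerators of $o$ form the vector $Y_0+\sum_jn_jY_j$. Hence
$$\|o\|\le C\binom{n+J}n^{-c/d}.$$
Every good token has $\langle\omega,e\rangle\ge t$. The last token has attention weight at most $C/n$ and $\langle\omega,e_0\rangle\ge0$. Thus $\|\bar e_h\|\ge t/2$, and (1) gives
$$A(X)\ge\frac{ct^2}{(w^2/d)\binom{n+J}n^{-c/d}+\varepsilon}.\tag{13}$$

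For (b), take $t=1$, so that $J\ge cV$. Splitting the vocabulary into parts of size at most $J$ shows that $B_n\le\binom{n+J}n^{\lceil V/J\rceil}$. Then (13) gives the claim.

For (a), take $t=\max(1,c'\sqrt\Lambda)$ with $c'$ small. The assumptions on $V$ give $t\le\sqrt d/8$ and $J\ge c\sqrt{Vd}\ge Cd$. For sufficiently large $n$, (13) gives $A(X)\ge c\Lambda/\varepsilon$. In addition, the prompt consisting of the last token alone has
$$A(X)\ge\frac{d/3}{9w^2+\varepsilon}\ge \frac{cd}{w^2}.$$
These two prompts prove (a). ∎

## C Model Update for Sub-LN

### C.1 Arbitrary depth

*Proof of Theorem 3.3.* Condition on the variables that determine $X$, and assume $A=A(X)>0$. All vectors below are taken at the last position. By a union bound over tokens, we may assume $\sqrt d/2\le\|Px^0\|\le2\sqrt d$.

Each $u^l$ has squared norm at most its dimension. Conditioning successively on the sublayers gives $\mathbb Ee^{\langle y,x^L-x^0\rangle}\le e^{S\|y\|^2/2}$. By a net argument,
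$$\|Px^L\|\le R_0:=C\sqrt{dS}\tag{14}$$
except with probability $e^{-d}$.

The function $y\mapsto\|y\|^{-(d-3)}$ is superharmonic on $\mathbf 1^\perp\cong\mathbb R^{d-1}$. It is therefore a supermartingale along any process whose increments are conditionally centered isotropic Gaussians. For such a process, whatever the variances,
$$\Pr(\|y_{\rm end}\|\le a\mid y_{\rm start})\le(a/\|y_{\rm start}\|)^{d-3}.\tag{15}$$
In particular, $\|Px^1\|\ge\sqrt d/4$ except with probability $2^{3-d}$.

Let $h$ attain the maximum in (1). Choose $k=d/H-2$ orthonormal vectors $f_i$ supported on head $h$ and orthogonal to $\mathbf 1$ and $o$. The matrices $f_i\bar e_h^\top/\|\bar e_h\|$ are orthonormal directions for $W^{1,1}$. Fix one of them, and denote derivatives along it by dots.

We have $\dot u^1=\sqrt A f_i\perp u^1$. Thus $\dot x^1=W^{1,2}\dot u^1$ is Gaussian and independent of $x^1$. Except with probability $e^{-cd}$,
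$$D:=\min_s\|P(\dot x^1-sx^1)\|\ge v_1\sqrt A/2.$$
Condition on the first sublayer, and let $s_0$ be the minimizer.

For each $s$, the process $y_l(s)=P(\dot x^l-sx^l)$, $l\ge1$, has increments $PW^{l,2}(\dot u^l-su^l)$. These are conditionally centered isotropic Gaussians, since $u^l$ and $\dot u^l$ do not depend on $W^{l,2}$. On the grid $s_j=s_0+jD/(4R_0)$, $j\in\mathbb Z$,
$$\|y_1(s_j)\|^2\ge D^2(1+cj^2/S).$$
By (15), the probability that $\|y_L(s_j)\|\le D/2$ for some $j$ is at most
$$2^{3-d}\sum_j(1+cj^2/S)^{-(d-3)/2}\le C\sqrt S\,2^{-d}\le C2^{-d/2}.$$
Outside this event, (14) implies $\|y_L(s)\|\ge D/4$ for every real $s$.

The derivative of $\mathrm{LN}(x^L)$ equals $y_L(s)/\sqrt{\|Px^L\|^2/d+\varepsilon}$ for some $s$. Its squared norm is therefore at least $cv_1^2A/S$. A union bound gives this for all $k$ directions.

Given the backbone, the $k$ corresponding derivatives of $F$ are centered Gaussians, each of variance at least $\sigma_0^2=cv_1^2A/(Sd)$. Each has magnitude below $\delta\sigma_0/2$ with probability at most $\delta/2$. By Markov's inequality, at least half reach this threshold with probability $1-\delta$. Summing their squares gives $U\ge cv_1^2A/S$. ∎

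### C.2 One sublayer

*Proof of Theorem 3.4.* The lower bound follows from Theorems 3.2(a) and 3.3.

For the upper bound, put $\tau=\min(1,1/(16v_1^2))$. Regard $PW^{1,2}P$ as a square Gaussian matrix on $\mathbf 1^\perp$. The empirical law of its singular values, divided by $v_1$, converges in probability to the density $\sqrt{4-s^2}/\pi$ on $[0,2]$ (Marchenko and Pastur, 1967). So the left singular vectors with singular value at most $\tau v_1$ span a space $N$ of dimension at least $\tau d/2$.

The space $N$ is independent of the embeddings. By a union bound, every embedding has projection onto $N$ of norm at least $\sqrt{\tau d}/2$. The projection of $W^{1,2}u^1$ has norm at most $\tau v_1\sqrt d\le\sqrt{\tau d}/4$. Thus $\|Px^1\|\ge\sqrt{\tau d}/4$ for every prompt, and $g=\partial F/\partial x^1$ has norm at most $C$. Consequently,
$$U(X)\le\|g\|^2\big(d+\|W^{1,2}\|^2A(X)\big)\le C(d+A(X)).$$
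Theorem 3.2(a) finishes the proof. ∎

## D Perturbed Weights and Positional Embeddings

*Proof of Theorem 3.6(a).* Take $t=1$ and $m=C_1d$ good tokens satisfying (3). Their normalized embeddings $e_j$ are uniformly subgaussian, so the matrix they form has norm at most $C\sqrt m$.

Perturb $W^Q$, $W^K$ and $W$ by at most $\tau\le1$ in operator norm, and mark the new quantities with primes. Then $\|a_h'-a_h\|\le C\tau$, so $\sum_j\langle a_h'-a_h,e_j\rangle^2\le C\tau^2m$. For all but $C\tau m$ tokens, every logit changes by at most $\sqrt\tau$. Summing over these remaining tokens, for each unit $\theta$,
$$\sum_j\langle\theta,Y_j'-Y_j\rangle^2\le C\tau m.$$
If $\tau$ is small, (3) shows that every unit $\theta$ has $\langle\theta,Y_j'\rangle>0$ for some $j$. By separation, $\sum_j\pi_jY_j'=0$ for some probability vector $\pi$.

Repeat token $j$ exactly $\lfloor K\pi_j\rfloor$ times, append the last token, and let $K\to\infty$. Then $o\to0$ and $\liminf\langle\omega,\bar e_h\rangle\ge1$. By (1), $\sup_XA(X)\ge1/\varepsilon$. ∎

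*Proof of Theorem 3.6(b).* Include the last positional embedding in $e_0$. Define good tokens from their token embeddings as in Section B.3, with $t=\max(1,c'\sqrt\Lambda)$.

For a good token, write $Px=\kappa e$, where $\kappa\in[1/\sqrt2,\sqrt3]$. With a positional embedding $p$, its normalized input is $e'=(\kappa e+Pp)/\rho$. Here $\rho-\rho_0\to0$ in probability as $d\to\infty$, uniformly over good tokens, where $\rho_0=\sqrt{\kappa^2+1}$.

Moreover, $\rho\ge1/2$ except with probability $e^{-cd}$, and always $\|e'\|\le\sqrt d$. Hence $e^{|\langle a_h,e'\rangle|}$ and $\langle\omega,e'\rangle/t$ have bounded moments of every fixed order.

By rotational invariance,
$$\mathbb E_p[e^{\langle a_h,e'\rangle}e']=\alpha_he+\beta_ha_h,$$
where the coefficients depend only on $\kappa$ and $e_T$. Taking the inner product with the part of $e$ orthogonal to $a_h$ gives, uniformly,
$$\alpha_h=\frac\kappa{\rho_0}\exp\Big(\frac{\kappa\langle a_h,e\rangle}{\rho_0}+\frac{\|a_h\|^2}{2\rho_0^2}\Big)+o(1).$$
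Taking the inner product with $a_h$ then gives $|\beta_h|\le C$.

The averaged vector $\bar Y=(\alpha_hW_he+\beta_hW_ha_h)_h$ thus has a decomposition as in (11), with a bounded first term and $b=\sum_h\alpha_hb_h$. The leading expression for $(\alpha_h)_h$ has bounded density and support. So (12) holds up to an additive $o(1)$, which suffices for property (ii).

By the VC bound, (3) holds for $C_1d$ good tokens. By separation, $\sum_j\pi_j\bar Y_j=0$ for some probability vector $\pi$.

Fill the first $n-1$ positions with independent draws from $\pi$. Over these draws and their positional embeddings, the summands in the numerator of $o$ are independent and centered, with second moment at most $Cd$. Their sum, together with $Y_0$, therefore has norm at most $C\sqrt{nd}$ with probability $1-\delta$.

By Chebyshev's inequality, each softmax denominator lies in $[cn,Cn]$, and the numerator of $\langle\omega,\bar e_h\rangle$ is at least $ctn$. Thus $\|o\|^2\le Cd/n$ and $\|\bar e_h\|\ge ct$, so
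$$A(X)\ge\frac{c\Lambda}{w^2/n+\varepsilon}\ge\frac{c\Lambda}\varepsilon.$$

The proof of Theorem 3.3 uses the input distribution only through the bounds $\sqrt d/2\le\|Px^0\|\le2\sqrt d$. These still hold at position $n$, so that theorem applies. ∎
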